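# Globally Optimal Training of the Learnable Matrix Inverse at Data-Independent Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The learnable differentiable matrix inverse (LD-Minv) is a network of $K$ layers, each a matrix polynomial of order $L$. Its original analysis states that gradient descent (GD) on $n$ matrices of rank $d$, with positive singular values in $[b,1]$, reaches loss $\epsilon$ in $\Theta(dLKnb^{-2}\ln(1/\epsilon))$ steps. We show that this statement needs correction: the optimal loss is usually positive, and GD can need $\Omega(1/\epsilon)$ steps even when it is zero. We then prove faster rates for the same network and loss. From the original warm start, safeguarded layerwise preconditioning reaches the safeguarded optimum to relative accuracy $\epsilon$ in $\mathcal O(1+L^{-1}\ln(1/\epsilon))$ steps. After one more fixed warm-up layer, this is the global optimum over all coefficients, and an incremental Newton method reaches it in $\mathcal O((\ln\ln(1/\epsilon))^2)$ steps. Both bounds are deterministic and independent of $n,d,K,b$. We also show that the worst-case complexity of warm-started GD is $\Theta(1/\epsilon)$, and prove an $\widetilde{\mathcal O}(1/n)$ excess risk bound.

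## 1 Introduction

Matrix inversion occurs inside many learning systems. Iterations built from matrix products suit this purpose, since they are parallel and easy to differentiate. Anonymous (n.d.) unrolled the classical hyperpower iteration, made its coefficients trainable, and called the network LD-Minv. Theorem 1 of that paper states that, for $K=\Omega(db^2)$, GD drives the training loss below $\epsilon$ in $\Theta(dLKnb^{-2}\ln(1/\epsilon))$ steps with high probability. However, the network has only $KL$ parameters and cannot in general fit its data. This leads to the following question.

*Can LD-Minv be trained to its global optimum at a rate that depends on neither the data nor the depth?*

One line of work designs the coefficients directly. Pan & Schreiber (1991) accelerate the inverse iteration by Chebyshev scaling. For the polar factor, Amsel et al. (2025) prove that greedy minimax layers are optimal in the worst case over an interval. Other methods adapt to the given matrix, by minimizing the next residual (Chow & Saad, 1998; Yang et al., 2026) or by choosing among precomputed routines (Topollai & Choromanska, 2026). These works do not prove joint optimality of the layers for a training loss.

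A second line proves convergence of training. Shah et al. (2023) and Song et al. (2025) obtain linear rates for unrolled networks. Natural gradient and Gauss–Newton methods have linear or quadratic rates on wide networks (Zhang et al., 2019; Cai et al., 2019; Karakida & Osawa, 2020). These analyses need over-parameterization and a nondegenerate tangent kernel, and Shlezinger et al. (2025) list guarantees beyond over-parameterization as an open direction for unrolling. Neither hypothesis is available for LD-Minv, whose Gram matrices can be singular or arbitrarily close to singular.

We answer the question in the warm-started setting, which is also the setting of the original proof. Our contributions are as follows.

- Safeguarded preconditioned GD contracts by a factor of at most $0.81$ per step, for every data set and depth (Theorem 1). An incremental Newton method reaches the unconstrained global optimum in $\mathcal O((\ln\ln(1/\epsilon))^2)$ steps (Theorem 2).
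- Plain GD also converges to the global optimum, but its worst-case complexity is $\Theta(1/\epsilon)$ (Theorem 3). A uniform logarithmic rate therefore requires changing the original training algorithm.
- The excess risk is $\widetilde{\mathcal O}(1/n)$, and the matrix size enters only through the scale of the loss (Theorem 4).

## 2 Differentiable Matrix Inverse

### 2.1 Fixed and Learnable Differentiable Matrix Inverse

Fix $L\ge4$ and $K\ge1$. Given a matrix $\mathbf A$ and a starting point $\mathbf X_0$, LD-Minv computes
$$\mathbf X_k=\mathbf X_{k-1}\sum_{l=0}^{L-1}C_{k,l}\mathbf E_{k-1}^l\quad(1\le k\le K),\qquad \mathbf E_k=\mathbf I-\mathbf A\mathbf X_k. \tag{1}$$
Hence $\mathbf E_k=q_k(\mathbf E_{k-1})$, where
$$q_k(z)=1-(1-z)\sum_{l=0}^{L-1}C_{k,l}z^l. \tag{2}$$
Eq. (2) is an affine bijection from the rows $\mathbf C_k\in\mathbb R^L$ onto
$$\mathcal Q=\{q\in\mathbb R[z]:\deg q\le L,\ q(1)=1\}.$$
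We identify $\mathbf C$ with $q=(q_1,\dots,q_K)$. The choice $\mathbf C=\mathbf 1$ gives $q_k=z^L$ and is called fixed D-Minv.

We take $\mathbf X_0=\mathbf A^\top f(\mathbf A\mathbf A^\top)$ for a real polynomial $f$, which may depend on $\mathbf A$. This covers both original initializations: a multiple of $\mathbf A^\top$, and the output of fixed D-Minv.

### 2.2 Training Settings

For training matrices $\mathbf A_1,\dots,\mathbf A_n$ we keep the original loss
$$\mathcal L_n(\mathbf C)=\frac1{2nK}\sum_{i=1}^n\sum_{k=1}^K\|\mathbf A_i\mathbf X_{k,i}\mathbf A_i-\mathbf A_i\|_F^2. \tag{3}$$
Let $\sigma_{ij}$ be the positive singular values of $\mathbf A_i$, and $x_{ij}$ the eigenvalues of $\mathbf E_{0,i}$ on the corresponding left singular vectors. Put
$$m=\frac1n\sum_i\|\mathbf A_i\|_F^2>0,\qquad \mu=\frac1{nm}\sum_{i,j}\sigma_{ij}^2\,\delta_{x_{ij}},\qquad e_0(x)=x,\quad e_k=q_k(e_{k-1}).$$
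Then $\mu$ is a probability measure. Since $\mathbf A\mathbf X_k\mathbf A-\mathbf A=-\mathbf E_k\mathbf A$,
$$\mathcal L_n=\frac mK F,\qquad F=F_K,\qquad F_k=\frac12\sum_{j=1}^k\|e_j\|^2, \tag{4}$$
with norms in $L^2(\mu)$. No SVD is needed in training, because $\|e_k\|^2=\frac1{nm}\sum_i\|\mathbf E_{k,i}\mathbf A_i\|_F^2$.

**Proposition 1** (Positive Optimal Loss). *If the $x_{ij}$ take more than $L$ distinct values, then $\inf_{\mathbf C}\mathcal L_n>0$ for every $K$.*

*Proof.* The $L^2(\mu)$ norm is then a norm on polynomials of degree at most $L$. The closed set $\mathcal Q$ does not contain $0$, so $\|e_1\|$ is bounded away from $0$. ∎

**Discussion 1.** Theorem 1 of Anonymous (n.d.) therefore cannot hold for all $\epsilon$. Its proof bounds $\|\nabla\mathcal L_n\|^2$ below by a multiple of $\mathcal L_n$ (Claim 1 there), which fails at a minimizer with positive loss. We measure the gap to the optimum instead. The two criteria agree whenever zero loss is attainable.

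## 3 Learning the Coefficients with Curvature Information

Write $\|p\|_{[s]}=\max_{x\in[-s,s]}|p(x)|$, and set
$$\varphi(s)=\Big(\frac{2s}{1-s}\Big)^L,\qquad\psi(s)=1.001\,\varphi(s).$$
Given a bound $\rho\in(0,1/2]$ on the $|x_{ij}|$, define
$$\rho_0=\rho,\quad\rho_1=\tfrac1{15},\quad\rho_k=\psi(\rho_{k-1})\ \ (k\ge2),\qquad \mathcal B_k=\{q\in\mathcal Q:\|q\|_{[\rho_{k-1}]}\le\rho_k\}. \tag{5}$$
The safeguard set $\mathcal B=\prod_k\mathcal B_k$ is compact and convex, and contains $\mathbf C=\mathbf 1$. Each of its networks has residual at most $\rho_k\le5^{-L^{k-1}}$ at layer $k$ on every input with initial residual at most $\rho$. Thus training within $\mathcal B$ preserves order-$L$ convergence of the forward pass.

The Gram matrix of layer $k$ is the $L\times L$ matrix
$$[\mathbf G_k]_{l,l'}=\frac1{nK}\sum_i\langle\mathbf Z_{k,l,i},\mathbf Z_{k,l',i}\rangle_F,\qquad\mathbf Z_{k,l,i}=\mathbf A_i\mathbf X_{k-1,i}\mathbf E_{k-1,i}^l\mathbf A_i.$$
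Forming these matrices takes the same order of matrix products as a forward pass.

**Algorithm 1** Safeguarded layerwise preconditioned GD

*Input:* training data and $\mathbf C^{(0)}\in\mathcal B$, for example $\mathbf C^{(0)}=\mathbf 1$. For $t=0,1,\dots$:

1. Compute $\mathbf g_k=\nabla_{\mathbf C_k}\mathcal L_n$ and $\mathbf G_k$ at $\mathbf C^{(t)}$, for all $k$.
2. For all $k$ in parallel, let $\mathbf C_k^{(t+1)}$ be any minimizer over $\mathbf c\in\mathcal B_k$ of
$$\langle\mathbf g_k,\mathbf c-\mathbf C_k^{(t)}\rangle+\tfrac12(\mathbf c-\mathbf C_k^{(t)})^\top\mathbf G_k(\mathbf c-\mathbf C_k^{(t)}).$$

Each subproblem is convex, and its size depends only on $L$. The second algorithm has no constraints.

**Algorithm 2** Incremental Newton training

*Input:* training data and $\epsilon\in(0,1/4]$. Put $N=\lceil\log_2\log_2(1/\epsilon)\rceil$. For $k=1,\dots,K$:

1. With the earlier layers fixed, choose $\mathbf C_k$ to minimize $\|e_k\|^2$. This is linear least squares.
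2. If $\|e_k\|^2\le\epsilon$, set all later coefficients to $1$ and stop.
3. Apply $N$ undamped Newton steps to $F_k$, jointly in $\mathbf C_1,\dots,\mathbf C_k$.

**Discussion 2.** Block-diagonal curvature (Martens & Grosse, 2015) and growing an unrolled network layer by layer (Chen et al., 2018) are established techniques. What is new is the analysis. Proposition 2 shows that a layer's Gram matrix can be small only if that layer's least-squares residual is small too. At an optimum, the same residual controls the backpropagated error, which multiplies all the nonconvex terms. The two effects cancel, so no eigenvalue assumption is needed.

## 4 Main Results

All proofs are in the appendix. Steps are counted in exact arithmetic.

### 4.1 Convergence Rate

**Assumption 1** (Bounded Initial Residual). *For every $i$, $\|\mathbf A_i\mathbf A_i^\dagger-\mathbf A_i\mathbf X_{0,i}\|\le\rho$ in spectral norm. Equivalently, $|x_{ij}|\le\rho$.*

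The original proof assumes $\rho=1/2$ (its Assumption 2) and obtains this by first running fixed D-Minv. If the positive singular values lie in $[b,1]$, then $J$ fixed layers started at $\mathbf A^\top$ give $\rho=\exp(-b^2L^J)$. From $\rho=1/2$, one more fixed layer gives $\rho\le1/16$, and two give $\rho\le2^{-L^2}\le1/(200L)$.

**Theorem 1** (Convergence Rate). *Suppose Assumption 1 holds with $\rho\le1/2$. Let $\mathcal L_n^\star$ be the minimum of $\mathcal L_n$ subject only to $q_1\in\mathcal B_1$, and let $\gamma=121L^27^{-L}\le0.81$.*

*(i) From every $\mathbf C^{(0)}\in\mathcal B$, Algorithm 1 satisfies*
$$\mathcal L_n(\mathbf C^{(t)})-\mathcal L_n^\star\le12\,\gamma^t\,\mathcal L_n(\mathbf C^{(0)}).$$
*In particular, the gap is at most $\epsilon\,\mathcal L_n(\mathbf C^{(0)})$ after $\mathcal O(1+L^{-1}\ln(1/\epsilon))$ steps.*

*(ii) Every first-order stationary point of $\mathcal L_n$ on $\mathcal B$ attains $\mathcal L_n^\star$. All such points have the same outputs on the training data.*

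*(iii) If some minimizer $q^\circ$ of $\|q(e_0)\|$ over $\mathcal Q$ has $\|q^\circ\|_{[\rho]}\le1/16$, then $\mathcal L_n^\star$ is the minimum over all of $\mathbb R^{K\times L}$. This holds for every data set when $\varphi(\rho)\le1/16$, and so whenever $\rho\le1/5$.*

**Remark 1.** The condition in (iii) also holds for all data at any fixed $\rho<1/3$ once $L$ is large. The value $1/3$ cannot be raised. If the data consist of $L$ distinct points near $\rho>1/3$, every global minimizer has $q_1$ vanishing at those points. Then $|q_1(-\rho)|$ is close to $\varphi(\rho)>1$. The safeguard excludes such networks, which amplify the residual of unseen inputs.

**Theorem 2** (Doubly Logarithmic Rate). *Suppose Assumption 1 holds with $\rho\le1/16$. Then Algorithm 2 is well defined, and its output satisfies*
$$\mathcal L_n(\mathbf C)\le\min_{\mathbb R^{K\times L}}\mathcal L_n+\frac mK\,\epsilon .$$
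*The total number of Newton steps is at most*
$$\min\{K,\ \log_L\log_2(1/\epsilon)\}\cdot\lceil\log_2\log_2(1/\epsilon)\rceil .$$

**Remark 2.** Each Newton system has at most $L\log_L\log_2(1/\epsilon)$ unknowns. The factor $m/K$ is the scale of the loss. Under the original normalization $\|\mathbf A_i\|\le1$ we have $m\le d$. Absolute accuracy $\epsilon$ in Theorems 1 and 2 then only requires replacing $\epsilon$ by $\epsilon/d$ inside the logarithms.

### 4.2 Convergence Rate of GD

We now consider the original update $\mathbf C^{(t+1)}=\mathbf C^{(t)}-\eta\nabla\mathcal L_n(\mathbf C^{(t)})$, without projection.

**Theorem 3** (Tight Rate for GD). *Let $\rho=1/(200L)$ and $0<\eta\le K/(12m)$.*

*(i) Under Assumption 1, if $\|\mathbf C_k^{(0)}-\mathbf 1\|_2\le0.01$ for every $k$, then*
$$\sum_{t\ge0}\Big(\mathcal L_n(\mathbf C^{(t)})-\min_{\mathbb R^{K\times L}}\mathcal L_n\Big)\le\frac3\eta\big(\|\mathbf C^{(0)}-\mathbf 1\|_F+0.02\big)^2 .$$
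*In particular, from $\mathbf C^{(0)}=\mathbf 1$ all but $\mathcal O(1/(\eta\epsilon))$ iterates are $\epsilon$-optimal.*

*(ii) There is $c_L>0$ with the following property. For every $K$ and every sufficiently small $\epsilon$, there is a single $2\times2$ training matrix with singular values in $[0.99,1]$ that satisfies Assumption 1 with $\mathbf X_0=\mathbf A^\top$ and has $\min\mathcal L_n=0$. On this matrix, GD from $\mathbf C^{(0)}=\mathbf 1$ with any such $\eta$ has $\mathcal L_n(\mathbf C^{(t)})>\epsilon$ for all $t\le c_L/(\eta\epsilon)$.*

**Remark 3.** When $m\le d$, the theorem covers every $\eta\le1/(3dL)$, which is the order of the original step size. For large $K$, part (i) also covers the original initialization $|C_{k,l}-1|=\mathcal O(K^{-\alpha})$. Part (ii) shows that the original rate fails even on well-conditioned data that can be fitted exactly.

### 4.3 Generalization

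Let the $\mathbf A_i$ be i.i.d. from a distribution $\mathcal P$, with $\mathbf X_0$ a fixed measurable function of $\mathbf A$. Write $\mathcal L_{\mathcal P}=\mathbb E\mathcal L_n$, and let $\mathcal L_{\mathcal P}^\star$ be its minimum subject to $q_1\in\mathcal B_1$. For $\rho\le1/5$ this is the unconstrained minimum.

**Theorem 4** (Generalization Bound). *Suppose that, almost surely, $\|\mathbf A\|_F^2\le M$ and Assumption 1 holds with $\rho\le1/2$. Let $n\ge16$ and $\Lambda=L\ln n\ln\ln n+\ln(1/\delta)$. With probability at least $1-\delta$, every $\mathbf C\in\mathcal B$ satisfies*
$$\mathcal L_{\mathcal P}(\mathbf C)-\mathcal L_{\mathcal P}^\star\le2\big(\mathcal L_n(\mathbf C)-\mathcal L_n^\star\big)+\mathcal O\Big(\frac{M\Lambda}{Kn}\Big),\qquad|\mathcal L_{\mathcal P}(\mathbf C)-\mathcal L_n(\mathbf C)|\le\mathcal O\Big(\frac MK\sqrt{\frac\Lambda n}\Big).$$
*The hidden constants are absolute.*

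**Remark 4.** Thus $\mathcal O(\ln n)$ steps of Algorithm 1 give excess risk $\widetilde{\mathcal O}(ML/(Kn))$, where $M\le d$ in the original normalization. The original bound is of order $n^{-1/2}$ at best, and its $n$-dependent complexity term is $\widetilde{\mathcal O}(\sqrt{d^3K/n})$. The step from quadratic growth to a fast rate is standard (Bartlett & Mendelson, 2006). The new input is quadratic growth for this nonconvex class under every distribution.

## 5 Conclusion

Warm-started LD-Minv can be trained to global optimality on every data set and at every depth. Plain GD needs $\Theta(1/\epsilon)$ steps in the worst case, while $\mathcal O(\ln(1/\epsilon))$ preconditioned steps or $\mathcal O((\ln\ln(1/\epsilon))^2)$ Newton steps suffice. Our results do not cover training the warm-up layers themselves from an initial residual close to $1$.

## References

N. Amsel, D. Persson, C. Musco, and R. M. Gower. The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. arXiv:2505.16932, 2025.

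Anonymous. Fast and differentiable matrix inverse and its extension to SVD. Manuscript under double-blind review, n.d.

P. L. Bartlett and S. Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 135, 2006.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. Cai et al. Gram-Gauss-Newton method: Learning overparameterized neural networks for regression problems. arXiv:1905.11675, 2019.

X. Chen, J. Liu, Z. Wang, and W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.

E. Chow and Y. Saad. Approximate inverse preconditioners via sparse-sparse iterations. *SIAM Journal on Scientific Computing*, 19, 1998.

R. Karakida and K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. arXiv:2010.00879, 2020.

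J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

V. Pan and R. Schreiber. An improved Newton iteration for the generalized inverse of a matrix, with applications. *SIAM Journal on Scientific and Statistical Computing*, 12, 1991.

S. B. Shah et al. Optimization guarantees of unfolded ISTA and ADMM networks with smooth soft-thresholding. arXiv:2309.06195, 2023.

N. Shlezinger et al. Deep unfolding: Recent developments, theory, and design guidelines. arXiv:2512.03768, 2025.

B. Simon. The Christoffel–Darboux kernel. arXiv:0806.1528, 2008.

Q. Song, W. Lin, and H. Xu. Learning provably improves the convergence of gradient descent. arXiv:2501.18092, 2025.

K. Topollai and A. Choromanska. Cost-free spectral estimation for adaptive Newton–Schulz in matrix optimizers. arXiv:2609.33047, 2026.

S. Yang, Z. Wang, O. Balabanov, N. B. Erichson, and M. W. Mahoney. PRISM: Distribution-free adaptive computation of matrix functions for accelerating neural network training. arXiv:2601.22137, 2026.

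G. Zhang, J. Martens, and R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. arXiv:1905.10961, 2019.

# Appendix

## A Notation

Throughout, $\mu$ is an arbitrary probability measure on $[-\rho,\rho]$, and functions of $x$ are considered on its support. We write $\|f\|^2=\int|f|^2d\mu$ and $\langle f,g\rangle=\int fg\,d\mu$, without complex conjugation. The letters $p$ and $q$ denote polynomials of degree at most $L$, or tuples of them.

For a bounded real function $e$, put
$$\tau(e)=\min_{q\in\mathcal Q}\|q(e)\|.$$
We call a minimizer a *least-squares polynomial* for $e$. Classically, $\tau(e)^2$ is the Christoffel function at $1$ of the law of $e$, and the minimizer is its kernel polynomial (Simon, 2008). Let
$$\mathcal Z(s)=\Big\{\prod_{j=1}^L\frac{z-z_j}{1-z_j}:z_j\in[-s,s]\Big\}\subset\mathcal Q .$$
Every $q\in\mathcal Z(s)$ satisfies $\|q\|_{[r]}\le\varphi(r)$ for $s\le r<1$.

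For $0<s\le1/15$ we have $\varphi(s)\le(15s/7)^L$. Since $L\ge4$,
$$3\psi(s)\le(3s)^L,\qquad\psi(s)\le\frac s{125},\qquad a(s):=\frac{L^2\psi(s)}s\le a(\tfrac1{15})=15.015\,L^27^{-L}\le0.101. \tag{6}$$
In particular, $\rho_k\le5^{-L^{k-1}}$ and $\sum_{k\ge1}\rho_k\le1/14$.

The backpropagated errors are
$$\lambda_K=e_K,\qquad\lambda_k=e_k+q_{k+1}'(e_k)\lambda_{k+1}. \tag{7}$$
By the chain rule, the derivative of $F$ in $q_k$ along a direction $p$ with $p(1)=0$ is $\langle\lambda_k,p(e_{k-1})\rangle$.

## B Omitted Proofs for Section 4

### B.1 General Analysis

**Proposition 2** (The Residual Controls the Conditioning). *Let $e$ be real with $|e|\le s$, where $0<s<1$. Then $\mathcal Z(s)$ contains a least-squares polynomial for $e$. Moreover, every complex $p$ satisfies*
$$\tau(e)\,\|p\|_{[s]}\le\varphi(s)\,\|p(e)\|. \tag{8}$$

*Proof.* Let $\nu$ be the law of $e$. If $\nu$ has at most $L$ support points, use them as zeros, with repetitions. Otherwise, the normal equations make the minimizer orthogonal to $1,\dots,z^{L-1}$ with respect to the positive measure $(1-z)d\nu$. By Lemma 2 it lies in $\mathcal Z(s)$.

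For Eq. (8), write $p=\prod_{j=1}^Lf_j$ with complex affine factors, some possibly constant. Let $z_j$ minimize $|f_j|$ on $[-s,s]$. The function $|f_j|^2$ is a convex quadratic, so on this interval
$$|f_j(x)|^2=c_0+c_1t+c_2t^2,\qquad t=|x-z_j|\le2s,$$
with constants $c_0,c_1,c_2\ge0$. Here $c_1=0$ if $z_j$ is interior. Therefore
$$t^2\|f_j\|_{[s]}^2\le t^2(c_0+2sc_1+4s^2c_2)\le4s^2|f_j(x)|^2 .$$
Take square roots and multiply over $j$. The polynomial $q=\prod_j(z-z_j)/(1-z_j)\in\mathcal Q$ then satisfies $|q(x)|\,\|p\|_{[s]}\le\varphi(s)|p(x)|$ on $[-s,s]$. Taking $L^2(\nu)$ norms gives Eq. (8). ∎

**Proposition 3** (Exchange of Tails). *Consider any network with $|e_{k-1}|\le s<1$. Let $q^\circ$ be a least-squares polynomial for $e_{k-1}$ with $\|q^\circ\|_{[s]}\le\beta\le1/16$. Put $\tau=\tau(e_{k-1})$ and $\kappa=1.001\beta^{L-1}<0.001$.*

*(a) Replacing layers $k,\dots,K$ by $(q^\circ,z^L,\dots,z^L)$ gives $\sum_{j\ge k}\|e_j\|^2\le(1+\kappa^2)\tau^2$.*

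*(b) Without increasing $F$ or changing earlier layers, one can arrange that $\|q_k-q^\circ\|_{[r]}\le\kappa\varphi(r)$ for all $r\in[s,1)$.*

*Proof.* After the replacement, $\|e_k\|=\tau$ and $|e_{j+1}|\le\beta^{L-1}|e_j|$ for $j\ge k$. Summing the geometric series gives (a).

For (b), make the replacement if it does not increase $F$. This always applies when $\tau=0$. In the remaining case $\tau>0$, and the original layer has $\|e_k\|^2\le(1+\kappa^2)\tau^2$. By Pythagoras,
$$\|(q_k-q^\circ)(e_{k-1})\|^2=\|e_k\|^2-\tau^2\le\kappa^2\tau^2 .$$
Apply Eq. (8) on $[-r,r]$ and divide by $\tau$. ∎

We next name the two properties used to compare networks. Fix $a\le0.101$ and convex sets $\Omega_1,\dots,\Omega_K\subset\mathbb C$.

A network, possibly with complex coefficients, is *tame* if $e_k$ takes values in $\Omega_k$ for $k\ge1$, and $|q_k'|\le a$ on $\Omega_{k-1}$ for $k\ge2$.

A real tame network $q^*$ is an *anchor* if, for all $k\ge2$ and all complex $p$,
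$$\|\lambda_k^*\|\sup_{\Omega_{k-1}}|p'|\le a\|p(e_{k-1}^*)\|,\qquad\|\lambda_k^*\|_\infty\sup_{\Omega_{k-1}}|(q_k^*)''|\le a^2. \tag{9}$$
Stars mark quantities computed from $q^*$.

**Proposition 4** (Minimizers Are Anchors). *Consider either of the following problems.*

- *(G) Minimize $F$ over $\mathcal Q^K$. Here $\rho\le s_0\le1/15$ and $k_0=1$.*
- *(S) Minimize $F$ over $\mathcal B_1\times\mathcal Q^{K-1}$. Here $\rho\le1/2$, $s_1=1/15$ and $k_0=2$.*

*For $k\ge k_0$ put $s_k=\psi(s_{k-1})$ and $\kappa_k=1.001\varphi(s_{k-1})^{L-1}$. There is a minimizer $q^*$ such that, for each $k\ge k_0$ and some $q_k^\circ\in\mathcal Z(s_{k-1})$,*
$$\|q_k^*-q_k^\circ\|_{[r]}\le\kappa_k\varphi(r),\quad\text{and hence}\quad\|q_k^*\|_{[r]}\le\psi(r),\qquad s_{k-1}\le r<1. \tag{10}$$
*The numbers $\tau_k=\tau(e_{k-1}^*)$ are nonincreasing for $k\ge k_0$. For any $r_k\in[s_k,1/15]$, the network $q^*$ is an anchor:*

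- *for $\Omega_k=[-r_k,r_k]$, if $a\ge\max_ka(r_k)$;*
- *for $\Omega_k=\{z\in\mathbb C:|z|\le r_k\}$, if $a\ge(1+\sqrt2)^L\max_ka(r_k)$.*

*Proof.* Start from any feasible network. For $k=k_0,\dots,K$ in turn, apply Proposition 3(b) with $q^\circ\in\mathcal Z(s_{k-1})$ and $\beta=\varphi(s_{k-1})$. Each application gives Eq. (10) for layer $k$, hence $|e_k|\le s_k$, which permits the next application. The loss never increases. The feasible networks satisfying Eq. (10) form a compact set, so one of them minimizes $F$ over the whole feasible set.

Optimality and Proposition 3(a) give, for $k\ge k_0$,
$$\tau_k^2\le\|e_k^*\|^2\le\sum_{j\ge k}\|e_j^*\|^2\le(1+\kappa_k^2)\tau_k^2 .$$
Thus $\tau_j\le\|e_j^*\|\le\kappa_k\tau_k$ for $j>k$.

Consider the intervals first. Let $k\ge2$ and $r=r_{k-1}$. Eq. (10) and Lemma 1 give $\|(q_k^*)'\|_{[r]}\le a(r)$, so $q^*$ is tame. By Eq. (7), $|\lambda_k^*|\le\sum_{j\ge k}0.101^{j-k}|e_j^*|$. Consequently
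$$\|\lambda_k^*\|\le\big(\sqrt{1+\kappa_k^2}+0.12\kappa_k\big)\tau_k\le1.001\tau_k,\qquad\|\lambda_k^*\|_\infty\le2s_k\le2\psi(r).$$
Lemma 1 and Eq. (8) now give
$$\|\lambda_k^*\|\,\|p'\|_{[r]}\le\frac{1.001L^2}r\tau_k\|p\|_{[r]}\le a(r)\|p(e_{k-1}^*)\|,\qquad\|\lambda_k^*\|_\infty\|(q_k^*)''\|_{[r]}\le\tfrac23a(r)^2 .$$
This is Eq. (9). By Lemma 1, passing to discs multiplies each supremum by at most $(1+\sqrt2)^L$. ∎

Part (d) of the next proposition uses the usual adjoint expansion from discrete-time optimal control.

**Proposition 5** (Comparison with an Anchor). *Let $q$ be tame and $q^*$ an anchor. Put $p_k=q_k-q_k^*$, $\Delta_k=e_k-e_k^*$, and*
$$D_k=\|\Delta_k\|,\qquad U_k=\|p_k(e_{k-1}^*)\|,\qquad H_k=\|\lambda_k-\lambda_k^*-\Delta_k\|.$$
*Set these numbers to $0$ for $k\notin\{1,\dots,K\}$. Let $D,U,H$ be the Euclidean norms of the three sequences.*

*(a) Both $\|\Delta_k-p_k(e_{k-1}^*)\|$ and $\|\Delta_k-p_k(e_{k-1})\|$ are at most $aD_{k-1}$. Hence $(1-a)D\le U\le(1+a)D$.*

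*(b) For every $p$, $\ |\langle\lambda_k^*,p(e_{k-1})-p(e_{k-1}^*)\rangle|\le a\|p(e_{k-1}^*)\|D_{k-1}$.*

*(c) $H_k\le a(D_{k+1}+H_{k+1}+U_{k+1})+a^2D_k$.*

*(d) Let $S=\sum_k\langle\lambda_k^*,p_k(e_{k-1}^*)\rangle$ be the derivative of $F$ at $q^*$ along $q-q^*$. Then*
$$\Big|F(q)-F(q^*)-S-\tfrac12\sum_k\langle\Delta_k,\Delta_k\rangle\Big|\le aUD+\tfrac12a^2D^2\le\tfrac16D^2 .$$
*In particular, for real $q$,*
$$\tfrac13D^2\le F(q)-F(q^*)-S\le\tfrac23D^2. \tag{11}$$

*Proof.* Since $e_0=e_0^*$, the layerwise bounds in (a) and (b) are trivial for $k=1$. For $k\ge2$, the two differences in (a) equal $q_k(e_{k-1})-q_k(e_{k-1}^*)$ and $q_k^*(e_{k-1})-q_k^*(e_{k-1}^*)$, so tameness applies. Part (b) follows from Cauchy–Schwarz and Eq. (9).

For (c), $H_K=0$. For $k<K$, Eq. (7) writes $\lambda_k-\lambda_k^*-\Delta_k$ as
$$q_{k+1}'(e_k)(\lambda_{k+1}-\lambda_{k+1}^*)+p_{k+1}'(e_k)\lambda_{k+1}^*+\big[(q_{k+1}^*)'(e_k)-(q_{k+1}^*)'(e_k^*)\big]\lambda_{k+1}^* .$$
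The three terms have norms at most $a(D_{k+1}+H_{k+1})$, $aU_{k+1}$ and $a^2D_k$.

For (d), expand the squares and use Eq. (7):
$$F(q)-F(q^*)-\tfrac12\sum_k\langle\Delta_k,\Delta_k\rangle=\sum_k\langle e_k^*,\Delta_k\rangle=\sum_k\big\langle\lambda_k^*,\ \Delta_k-(q_k^*)'(e_{k-1}^*)\Delta_{k-1}\big\rangle .$$
The second argument of the last pairing equals
$$p_k(e_{k-1}^*)+\big[p_k(e_{k-1})-p_k(e_{k-1}^*)\big]+\big[q_k^*(e_{k-1})-q_k^*(e_{k-1}^*)-(q_k^*)'(e_{k-1}^*)\Delta_{k-1}\big].$$
The first terms contribute $S$. The first bracket contributes at most $aU_kD_{k-1}$ by (b). The second contributes at most $\frac12a^2D_{k-1}^2$ by Taylor's formula and Eq. (9). Finally, $a(1+a)+a^2/2\le1/6$. ∎

### B.2 Proof of Theorem 1: Convergence Rate

*Proof.* Take $\Omega_k=[-\rho_k,\rho_k]$ and $a=a(1/15)$. By Lemma 1 and Eq. (6), every network in $\mathcal B$ is tame. Let $q^*$ be the minimizer from Proposition 4(S). It is an anchor and lies in $\mathcal B$.

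**One step.** Let $q^+$ be the successor of $q\in\mathcal B$, and mark its quantities by $+$. Fix $k$, and put
$$p^+=q_k^+-q_k^*,\qquad v=\|p^+(e_{k-1})\|,\qquad y=aD_{k-1}.$$
Up to the factor $m/K$, the subproblem minimizes $\langle\lambda_k,p(e_{k-1})\rangle+\frac12\|p(e_{k-1})\|^2$ subject to $q_k+p\in\mathcal B_k$. Its optimality condition, tested at $q_k^*$, gives
$$v^2\le\langle p_k(e_{k-1})-\lambda_k+\lambda_k^*,\ p^+(e_{k-1})\rangle-\langle\lambda_k^*,p^+(e_{k-1})\rangle .$$
By Proposition 5(a), the first term is at most $(y+H_k)v$. Optimality of $q^*$ gives $\langle\lambda_k^*,p^+(e_{k-1}^*)\rangle\ge0$. Proposition 5(b) then gives $-\langle\lambda_k^*,p^+(e_{k-1})\rangle\le yU_k^+$.

Since $q^+$ and $q^*$ are both tame, $U_k^+\le v+2y$. Hence
$$v^2\le(2y+H_k)v+2y^2 .$$
This implies $v\le H_k+(1+\sqrt3)y$, and therefore
$$U^+\le H+4.74\,aD .$$
By Proposition 5(a) and (c),
$$D\le\frac U{1-a}\le1.113\,U,\qquad H\le\frac{a(D+U)+a^2D}{1-a}\le2.48\,aU .$$
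Combining these bounds,
$$U^+\le8aU\le\gamma U. \tag{12}$$

**Part (i).** The quantity $U$ is measured on the fixed functions $e_{k-1}^*$, so Eq. (12) can be iterated. Write $F^{(t)}$ for the value at step $t$ and $F^*=F(q^*)$. The triangle inequality gives $D^{(0)}\le2\sqrt{2F^{(0)}}$, so
$$D^{(t)}\le\frac{1+a}{1-a}\gamma^tD^{(0)}\le2.5\,\gamma^t\sqrt{2F^{(0)}}.$$
It also gives $\sqrt{2F^{(t)}}\le\sqrt{2F^*}+D^{(t)}$. Squaring,
$$F^{(t)}-F^*\le(5\gamma^t+6.25\gamma^{2t})F^{(0)}\le12\gamma^tF^{(0)}.$$
The step count follows from $\ln(1/\gamma)\ge L/20$.

**Part (ii).** A stationary point solves its own convex subproblems, so $q^+=q$ is an allowed step. Eq. (12) forces $U=0$, and hence $D=0$. The functions $e_k$ determine the outputs $\mathbf X_{k,i}$.

**Part (iii).** Apply Proposition 3(b) to an arbitrary network, with $k=1$, $s=r=\rho$ and $\beta=1/16$. Since $\varphi(\rho)\le2^L$, we obtain a network with no larger loss and
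$$\|q_1\|_{[\rho]}\le\frac1{16}+1.001\cdot16^{1-L}2^L\le\frac1{16}+\frac{1.001}{256}<\frac1{15}.$$
So the constraint $q_1\in\mathcal B_1$ does not change the minimum. If $\varphi(\rho)\le1/16$, Proposition 2 supplies a suitable $q^\circ$. ∎

### B.3 Proof of Theorem 2: Doubly Logarithmic Rate

*Proof.* Let $r=10^{-3}$ and $a=10^{-4}$, and let every $\Omega_j$ be the complex disc of radius $r$. Note that $(1+\sqrt2)^L\varphi(r)\le200^{-L}$. By Lemma 1,
$$\|p\|_{[r]}\le2\psi(r)\quad\Longrightarrow\quad|p|\le r\ \text{ and }\ |p'|\le a\ \text{ on the disc}. \tag{13}$$
Fix a depth $k$. Let $q^*$ minimize $F_k$ as in Proposition 4(G), with $s_0=1/16$. Then $s_1<r/2$ and $(1+\sqrt2)^La(r)\le a$, so $q^*$ is an anchor. It is an unconstrained minimizer, so $S=0$ in Proposition 5(d), also for complex directions. Put $F_k^*=F_k(q^*)$ and $\tau=\tau(e_{k-1}^*)$.

**Claim 1.** *Suppose $\tau>0$. From any real network with $U\le\tau/2$, the Newton iterates for $F_k$ are well defined and tame. They satisfy $U^+\le U^2/\tau$ and $F_k-F_k^*\le U^2$.*

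*Proof.* Since $\tau_j\ge\tau$ for $j\le k$, Eq. (8) shows that $U$ is a Hilbert norm on the perturbations $p=(p_1,\dots,p_k)$ with $p_j(1)=0$.

Let $p$ be complex with $U\le\tau$. Eq. (8) gives $\|p_1\|_{[s_0]}\le\varphi(s_0)$, and $\|p_j\|_{[r]}\le\varphi(r)$ for $j\ge2$. Thus $q^*+p$ has $|e_1|\le2s_1\le r$, and it is tame by Eqs. (10) and (13). Define the polynomial function
$$\Psi(p)=F_k(q^*+p)-F_k^*-\tfrac12\sum_j\langle p_j(e_{j-1}^*),p_j(e_{j-1}^*)\rangle,$$
where $F_k$ is extended to complex coefficients as $\frac12\sum_j\langle e_j,e_j\rangle$. On the complex ball $U\le\tau$, Proposition 5(a) and (d) give
$$|\Psi|\le aUD+\tfrac12a^2D^2+\tfrac12aD(D+U)\le3aU^2 .$$
This already gives $F_k-F_k^*\le U^2$ at real points of the ball.

At a point with $U\le\tau/2$, apply Cauchy's estimate in $i$ unit directions, with radius $\tau/(2i)$ in each. The $i$-th derivative of $\Psi$ has norm at most $3a\tau^2(2i/\tau)^i$. This is $48a\le1/2$ for $i=2$, and $648a/\tau\le1/\tau$ for $i=3$.

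Use real coordinates that are orthonormal for $U$, which is allowed because Newton's method is affine invariant. On the ball $U\le\tau/2$, the Hessian $\mathbf W(p)$ of $F_k$ satisfies $\mathbf W\succeq\frac12\mathbf I$ and is $(1/\tau)$-Lipschitz. The gradient vanishes at $p=0$, so
$$p^+=\mathbf W(p)^{-1}\int_0^1\big(\mathbf W(p)-\mathbf W(tp)\big)p\,dt .$$
Hence $U^+\le U^2/\tau$, and the iterates stay in the ball. ∎

**Induction over the stages.** We show that every completed stage $k$ ends at a tame network with $F_k-F_k^*\le\epsilon/100$. For $k=0$ this is vacuous.

Suppose stage $k$ passes the stopping test, with fitted residual $\hat\tau=\tau(e_{k-1})>\sqrt\epsilon$. By Eq. (8) the fitted layer is unique. It lies in $\mathcal Z(s_0)$ if $k=1$ and in $\mathcal Z(r)$ otherwise, so the enlarged network is tame. We compare it with $q^*$.

For $k\ge2$, the input $e_{k-1}^*$ has a least-squares polynomial in $\mathcal Z(r)$, which is $a$-Lipschitz by Eq. (13). Evaluating it at $e_{k-1}$ gives $\hat\tau\le\tau+aD$. For $k=1$ we have $\hat\tau=\tau$.

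Also $F_k^*\ge F_{k-1}^*+\tau^2/2$. Eq. (11) and $\epsilon<\hat\tau^2$ therefore give
$$\tfrac13D^2\le\frac\epsilon{100}+\frac{\hat\tau^2-\tau^2}2\le0.51(\tau+aD)^2-0.5\tau^2 .$$
If $\tau<2.5D$, the right side is less than $0.07D^2$, a contradiction. Hence $D\le0.4\tau$. It follows that $0<\hat\tau\le2\tau$ and $U\le\tau/2$.

Claim 1 now applies. After $N$ steps, $U\le\tau2^{-2^N}\le\tau\epsilon$. Since $\tau\le s_k<10^{-3}$, the gap is at most $\epsilon/100$. This completes the induction.

**Accuracy.** If all $K$ stages are completed, the induction gives the result. If the algorithm stops at stage $k$, then by Proposition 3(a) layers $k,\dots,K$ contribute at most $0.51\epsilon$ to $F$. Here we use that all least-squares polynomials agree on the data. Since $F_K^*\ge F_{k-1}^*$, the total gap is at most $0.52\epsilon$. Multiply by $m/K$.

**Number of steps.** If stage $k$ performs Newton steps, then Eq. (6) gives
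$$\sqrt\epsilon<\hat\tau\le2s_k\le5^{-L^k}.$$
Thus $k\le\log_L\log_2(1/\epsilon)$. Each such stage uses $N$ steps. ∎

### B.4 Proof of Theorem 3: Tight Rate for GD

*Proof.* Write $\theta=\mathbf C-\mathbf 1$. The iteration is GD on $F$ with step $\bar\eta=\eta m/K\le1/12$. Take $\Omega_k=[-1/15,1/15]$ and $a=0.101$.

For $\xi\in\mathbb R^L$ put $P_\xi(z)=(1-z)\sum_l\xi_lz^l$, so that $q_k=z^L-P_{\theta_k}$. Cauchy–Schwarz gives
$$\|P_\xi\|_{[1/15]}\le1.07\|\xi\|_2,\qquad\|P_\xi'\|_{[1/15]}\le2.1\|\xi\|_2. \tag{14}$$
Hence every network with $\max_k\|\theta_k\|_2\le0.045$ is tame.

**Location of the minimizer.** Take the anchor $q^*$ from Proposition 4(G) with $s_0=1/(200L)$. Let $[q]_i$ denote the coefficient of $z^i$. Eq. (2) gives $\theta_{k,l}=-\sum_{i\le l}[q_k]_i$, so
$$\|\theta_k\|_2\le\sum_{i<L}(L-i)\,|[q_k]_i| .$$
Put $s=s_{k-1}$. For $q_k^\circ\in\mathcal Z(s)$, this sum is at most
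$$(1-s)^{-L}\sum_jj\binom Ljs^j=\frac{Ls(1+s)^{L-1}}{(1-s)^L}\le1.02Ls .$$
Eq. (10) at $r=1/3$, Lemma 1 and Cauchy's estimate bound each coefficient of $q_k^*-q_k^\circ$ by $8^L\kappa_k\le2(216s^3)^L$. This difference adds at most $2L^2(216s^3)^L\le s$ to the sum. Therefore
$$\|\theta_k^*\|_2\le2Ls_{k-1}\le0.01,\qquad\|\theta^*\|_F\le0.02. \tag{15}$$

**Claim 2.** *Let $q$ be real and tame, and let $q^*$ be any anchor with $\nabla F(q^*)=0$. Let $w_k>0$ be weights with $w_{k+1}/w_k\in[1/2,2]$, and put $D_w^2=\sum_kw_kD_k^2$. Then*
$$\sum_kw_k\langle\nabla_kF(q),\theta_k-\theta_k^*\rangle\ge\tfrac14D_w^2,\qquad\sum_kw_k\|\nabla_kF(q)\|_2^2\le3D_w^2 .$$

*Proof.* Define $U_w$ and $H_w$ in the same way. An index shift has weighted norm at most $\sqrt2$, and $\sqrt2a\le0.143$. Proposition 5(a) and (c) give
$$U_w\le1.143D_w,\qquad H_w\le\frac{0.143\cdot2.143+a^2}{0.857}D_w\le0.37D_w .$$
For $p(1)=0$, stationarity of $q^*$ gives
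$$\langle\lambda_k,p(e_{k-1})\rangle=\langle\lambda_k-\lambda_k^*,p(e_{k-1})\rangle+\langle\lambda_k^*,p(e_{k-1})-p(e_{k-1}^*)\rangle .$$
With $p=p_k$, Proposition 5(a) and (b) bound this below by
$$D_k^2-aD_kD_{k-1}-H_k(D_k+aD_{k-1})-aU_kD_{k-1}.$$
The weighted sum is at least $(1-0.143-0.37\cdot1.143-0.143\cdot1.143)D_w^2\ge D_w^2/4$.

With $p=P_\xi$ and $\|\xi\|_2=1$, the same identity and Eq. (14) give $\|\nabla_kF\|_2\le1.07(D_k+H_k+aD_{k-1})$. The weighted norm is at most $1.07\cdot1.513D_w\le\sqrt3D_w$. ∎

**Part (i).** Put $\Phi_w^{(t)}=\sum_kw_k\|\theta_k^{(t)}-\theta_k^*\|_2^2$. While the iterates are tame, Claim 2 and $\bar\eta\le1/12$ give
$$\Phi_w^{(t+1)}\le\Phi_w^{(t)}-\tfrac14\bar\eta\,(D_w^{(t)})^2. \tag{16}$$
Choose $w_k=2^{-|k-j|}$. These weights sum to at most $3$, so
$$\|\theta_j^{(t+1)}\|_2\le0.01+\sqrt3\cdot0.02<0.045 .$$
This holds for every $j$, so by induction all iterates are tame.

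Now take $w_k=1$ and sum Eq. (16). By Eq. (11),
$$\sum_t\big(F^{(t)}-F^*\big)\le\frac8{3\bar\eta}\|\theta^{(0)}-\theta^*\|_F^2 .$$
Multiply by $m/K$ and use Eq. (15).

**Part (ii).** Let $s=1/(200L)$ and $0<h\le s/(10L)$. Take
$$\mathbf A=\operatorname{diag}\big(\sqrt{1-s},\sqrt{1-s+h}\big).$$
Then $\mu$ has atoms at $s$ and $s-h$, whose weights have product at least $0.24$. One layer can vanish at both atoms, so $\min F=0$.

For $x\in\{s,s-h\}$, let $F^x$ be the loss for the measure $\delta_x$. Let $\theta^x$ have the single nonzero entry $\theta^x_{1,0}=x^L/(1-x)$. This network is tame, and all its errors $e_k(x)$ with $k\ge1$ vanish. It is therefore a stationary anchor for $\delta_x$. Also $\|\theta^x-\theta^s\|_F\le h$.

By part (i), each iterate $\theta$ is tame. For $g=\nabla F^x(\theta)$, Claim 2 gives $\langle g,\theta-\theta^x\rangle\ge\|g\|_F^2/12$. Thus
$$\|\theta-\bar\eta g-\theta^s\|_F^2\le\|\theta-\theta^s\|_F^2+\bar\eta\big(2h\|g\|_F-\tfrac1{12}\|g\|_F^2\big)\le\|\theta-\theta^s\|_F^2+12\bar\eta h^2 .$$
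The actual GD step is a convex combination of these two steps, so it obeys the same bound. Starting from $\theta^{(0)}=0$,
$$\|\theta^{(t)}\|_F\le2\|\theta^s\|_F+h\sqrt{12\bar\eta t}\le s^{L-1}\qquad\text{whenever}\quad48\bar\eta th^2\le s^{2L-2}.$$
For these $t$, Eq. (14) shows that on $[s-h,s]$,
$$q_1'\ge0.9Ls^{L-1}-2.1s^{L-1}\ge1.5s^{L-1}.$$
Bounding $\|e_1\|^2$ below by the variance of $e_1$ gives
$$F^{(t)}\ge\tfrac12\cdot0.24\,(1.5hs^{L-1})^2>\tfrac14h^2s^{2L-2}.$$
For small $\epsilon$, choose $h$ by continuity so that $mh^2s^{2L-2}/(4K)=\epsilon$. Then $\mathcal L_n(\mathbf C^{(t)})>\epsilon$ for all $t\le s^{4L-4}/(192\eta\epsilon)$. ∎

### B.5 Proof of Theorem 4: Generalization

*Proof.* For one matrix with positive singular values $\sigma_j$ and initial residuals $x_j$, put $\ell_q=\frac12\sum_{k,j}\sigma_j^2e_k(x_j)^2$. Then $K\mathcal L_n=\mathbb E_n\ell_q$ and $K\mathcal L_{\mathcal P}=\mathbb E\ell_q$, where $\mathbb E_n$ is the sample mean. On $\mathcal B$ we have $0\le\ell_q\le M$.

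**Variance bound.** We may assume $\mathbb E\|\mathbf A\|_F^2>0$. Apply Proposition 4(S) to the probability measure proportional to $\mathbb E\sum_j\sigma_j^2\delta_{x_j}$, with $\Omega_k$ and $a$ as in Section B.2. This gives a population minimizer $q^*\in\mathcal B$ that is an anchor.

For $q\in\mathcal B$ put $f_q=\ell_q-\ell_{q^*}$ and $R^2=\sum_{k,j}\sigma_j^2\Delta_k(x_j)^2$. Optimality gives $S\ge0$, so Eq. (11) yields $\mathbb ER^2\le3\mathbb Ef_q$. Since $|e_k+e_k^*|\le2\rho_k$, Cauchy–Schwarz gives $|f_q|\le\sqrt MR/14$. Hence
$$\mathbb Ef_q^2\le M\,\mathbb Ef_q,\qquad|f_q|\le M. \tag{17}$$

**Covering.** Only $\mathcal O(\ln\ln n)$ layers have $\rho_k>1/n$. For each of them, the usual volume bound gives a $(1/n)$-net of $\mathcal B_k$ in the norm $\|\cdot\|_{[\rho_{k-1}]}$, with at most $(3n)^L$ points of $\mathcal B_k$. For each other layer, any single point of $\mathcal B_k$ is a $(2/n)$-net. The product net $\mathcal N\subset\mathcal B$ has $\ln|\mathcal N|=\mathcal O(L\ln n\ln\ln n)$.

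For $q\in\mathcal B$ and its net point $\tilde q$, tameness gives $|e_k-\tilde e_k|\le2/n+a|e_{k-1}-\tilde e_{k-1}|$. Thus $|e_k-\tilde e_k|\le3/n$ for all $k$, and
$$|\ell_q-\ell_{\tilde q}|\le\frac{3M}n\sum_k\rho_k\le\frac Mn. \tag{18}$$

**Concentration.** By Lemma 3, Eq. (17) and a union bound, with probability at least $1-\delta/2$ every $q\in\mathcal N$ satisfies
$$\mathbb Ef_q-\mathbb E_nf_q\le\mathcal O\Big(\sqrt{M\Lambda\,\mathbb Ef_q/n}+M\Lambda/n\Big)\le\tfrac12\mathbb Ef_q+\mathcal O(M\Lambda/n).$$
By Eq. (18), $\mathbb Ef_q\le2\mathbb E_nf_q+\mathcal O(M\Lambda/n)$ on all of $\mathcal B$. Since $\mathbb E_nf_q\le K(\mathcal L_n(q)-\mathcal L_n^\star)$, the first bound follows.

For the second, apply Hoeffding's inequality to $\ell_q$ on $\mathcal N$ with total failure probability $\delta/2$, and use Eq. (18) again. ∎

## C Auxiliary Lemmas

The first two lemmas are classical; see Borwein & Erdélyi (1995). For the third, see Boucheron et al. (2013, Chapter 2).

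**Lemma 1** (Markov and Bernstein Inequalities). *Every complex polynomial $p$ of degree at most $L$ satisfies, for $s>0$,*
$$\|p'\|_{[s]}\le\frac{L^2}s\|p\|_{[s]},\qquad\|p''\|_{[s]}\le\frac{L^4}{3s^2}\|p\|_{[s]},\qquad\max_{z\in\mathbb C,\ |z|\le s}|p(z)|\le(1+\sqrt2)^L\|p\|_{[s]} .$$

The last bound is Bernstein's growth inequality, since the disc lies inside the Bernstein ellipse with parameter $1+\sqrt2$.

**Lemma 2** (Zeros of Orthogonal Polynomials). *Let a finite positive measure on $[-s,s]$ have more than $L$ support points. A nonzero real polynomial of degree at most $L$ that is orthogonal to all polynomials of degree less than $L$ has $L$ simple zeros, all in $[-s,s]$.*

**Lemma 3** (Bernstein and Hoeffding Concentration). *Let $\mathbb E_nf$ be the mean of $n$ independent copies of a random variable $f$ with $|f|\le M$, and let $u>0$. With probability at least $1-e^{-u}$,*
$$\mathbb Ef-\mathbb E_nf\le\sqrt{2u\,\mathbb Ef^2/n}+2Mu/n .$$
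*With probability at least $1-2e^{-u}$, $\ |\mathbb Ef-\mathbb E_nf|\le M\sqrt{2u/n}$.*
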